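# THE COST OF LEARNING THE METRIC IN STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities in $R^n$ whose mapping is strongly monotone and Lipschitz continuous, with condition number $\kappa\ge2$ in an inner product that is not known. We give a deterministic variable metric method that reduces the error by a factor $\varepsilon$ with $O(\kappa(n\ln\kappa+\ell))$ function values, where $\ell=\ln(1/\varepsilon)$. The Euclidean condition number does not enter this bound. For $\kappa$ above an absolute constant and $n\ge\kappa^{27}$, we show that the optimal number of function values among all randomized methods, in exact arithmetic, is

$$n+\min\{\kappa^2\ell,\ \kappa(n+\ell)\}$$

up to powers of $\ln\kappa$. In this range, and up to these factors, the deterministic method is optimal whenever $\ell\ge n/\kappa$, and learning the metric can cost $\kappa n$ evaluations rather than $n$.

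*Key words*: Variational inequality, variable metric method, global convergence, optimal preconditioning, lower complexity bound

## 1. Introduction

Let $X\subseteq R^n$ be nonempty, closed and convex, and let $f:R^n\to R^n$. The variational inequality $\mathrm{VI}(X,f)$ asks for a point $x^*\in X$ with

$$(x-x^*)^Tf(x^*)\ge0,\quad\forall x\in X.\tag{1.1}$$

For a symmetric positive definite matrix $W$, put $\|s\|_W=(s^TWs)^{1/2}$. We write $f\in\mathcal F(W,\kappa)$ if, for all $x,x'\in R^n$,

$$(x-x')^T(f(x)-f(x'))\ge\|x-x'\|_W^2,\qquad \|f(x)-f(x')\|_{W^{-1}}\le\kappa\|x-x'\|_W.\tag{1.2}$$

Then (1.1) has a unique solution. Given $x_0\in X$ and $0<\varepsilon\le1/2$, we seek a point $\hat x$ with

$$\|\hat x-x^*\|_W\le\varepsilon\|x_0-x^*\|_W.\tag{1.3}$$

Put $\ell=\ln(1/\varepsilon)$. If $W$ is known, the extragradient method [12] needs $O(\kappa\ell)$ values of $f$. If the method is run in the Euclidean norm instead, $\kappa$ is replaced by the Euclidean condition number, which can be arbitrarily large even when $\kappa=1$.

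Quasi-Newton methods try to remove this dependence on coordinates by building a matrix from values of $f$. Their local theory for (1.1) goes back to Josephy [11]. Yang and Li [20] combined Broyden's update with a derivative-free line search in the manner of Griewank [8]. They proved global and superlinear convergence for smooth, not necessarily monotone problems, assuming solvable subproblems, a bounded level set and regularity. Their theorem gives no bound on the work. It leads to the question studied here: how many values of $f$ does a globally convergent method need when it must find a good matrix for itself?

Several partial answers are available. For monotone equations, Jiang and Mokhtari [9] obtained explicit global linear and superlinear rates. These depend on Euclidean constants, and the superlinear rate also needs a Lipschitz Jacobian. A related method using Jacobian-vector products is given in [16]. Cutting plane methods are insensitive to conditioning, but spend on the order of $n$ evaluations for every digit [14, 15].

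More is known for minimization, where objective values measure progress in all coordinates at once. Preconditioners can then be learned [7, 13], and the global bounds for BFGS consist of a start-up term plus a multiple of $\ell$ [10, 17]. One might therefore expect about $n+\kappa\ell$ evaluations to suffice for (1.1). The usual lower bound of order $\kappa\ell$ (see [15, 22]) does not exclude this, since it concerns a known norm and uses affine mappings, which $n+1$ evaluations determine completely.

We show that this expectation is false and find the correct answer. Consider methods that know $X,x_0,\kappa,\varepsilon$, but not $W$, and see $f$ only through its values. They may use random numbers and exact arithmetic, and only evaluations of $f$ are counted. Let $\mathcal C(n,\kappa,\varepsilon)$ be the least number of evaluations with which such a method attains (1.3) with probability at least $2/3$, for all $X$, $x_0$, $W$ and $f\in\mathcal F(W,\kappa)$. We prove that

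$$\frac{c\,T}{\ln^{14}\kappa}\le\mathcal C(n,\kappa,\varepsilon)\le C\,T\ln\kappa,\qquad T=n+\min\{\kappa^2\ell,\ \kappa(n+\ell)\}.\tag{1.4}$$

Here and below, $c$ and $C$ denote positive absolute constants. The upper bound holds for all $n$ and all $\kappa\ge2$. The lower bound is proved for $\kappa$ above an absolute constant and $n\ge\kappa^{27}$. Neither bound loses a logarithm of $n$ or of $\ell$. There are four regimes:

| Accuracy | $\ell\le n/\kappa^2$ | $n/\kappa^2\le\ell\le n/\kappa$ | $n/\kappa\le\ell\le n$ | $\ell\ge n$ |
|---|---|---|---|---|
| Order of $T$ | $n$ | $\kappa^2\ell$ | $\kappa n$ | $\kappa\ell$ |

Two consequences deserve mention. First, the rate that the extragradient bound gives for the best preconditioner is eventually attained by a simple deterministic method. It needs no differentiability, and its subproblems are always solvable. Second, in the range of the lower bound, no update formula or line search achieves $n+\kappa\ell$. At $\ell=n/\kappa$ this expression equals $2n$, whereas $T$ is of order $\kappa n$.

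Section 2 describes the deterministic method. Section 3 proves the upper bounds, and Section 4 the lower bound.

## 2. Preliminaries

Throughout, $\kappa\ge2$, $\|\cdot\|$ is the Euclidean norm, and $N_X(x)$ is the normal cone of $X$ at $x$. For a symmetric positive definite $B$ and $x\in X$, let

$$\Pi_B(x,g)=\arg\min_{p\in X}\Big\{g^T(p-x)+\tfrac12\|p-x\|_B^2\Big\}.$$

This is the unique solution of the affine variational inequality on $X$ with mapping $p\mapsto g+B(p-x)$. Progress will be measured by Fukushima's regularized gap function [6],

$$\theta_B(x)=\max_{p\in X}\big\{2f(x)^T(x-p)-\|x-p\|_B^2\big\},\qquad x\in X.$$

The maximum is attained at $\bar x=\Pi_B(x,f(x))$. We have

$$\|x-\bar x\|_B^2\le\theta_B(x)\le\|w\|_{B^{-1}}^2,\quad\forall w\in f(x)+N_X(x).\tag{2.1}$$

The first inequality follows from the optimality condition $f(x)^T(x-\bar x)\ge\|x-\bar x\|_B^2$, and the second from $f(x)^T(x-p)\le w^T(x-p)$ for $p\in X$. Moreover,

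$$B'\succeq B/2\ \Longrightarrow\ \theta_{B'}(x)\le2\theta_B(x),\tag{2.2}$$

as one sees by replacing $p$ with $(x+p)/2$.

The method takes extragradient steps and subjects each of them to two derivative-free tests. When a test fails, the point is kept and the matrix is changed in one or two directions. The changes are space dilations in the sense of Shor [18]. Failed tests are also used as information about a matrix in [9, 13, 16]. The initial matrix is built from semi-conjugate directions (see [21]).

**Algorithm 1**

**Step 0.** For $i=1,\dots,n$, choose $s_i\ne0$ orthogonal to $y_1,\dots,y_{i-1}$, and put $y_i=f(x_0+s_i)-f(x_0)$. Let $Z$ have columns $s_i/\sqrt{s_i^Ty_i}$, and set $H:=ZZ^T/(4\kappa)$. In all steps $B$ denotes $H^{-1}$. Set $x:=\Pi_B(x_0,f(x_0))$.

**Step 1.** Compute $\bar x=\Pi_B(x,f(x))$. If $\bar x=x$, stop. Otherwise compute $x^+=\Pi_B(x,f(\bar x))$.

**Step 2.** Let $s=x^+-\bar x$ and $y=f(x^+)-f(\bar x)$. If $\|y\|_H>\frac12\|s\|_B$, set

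$$H:=H-\frac14\left(\frac{ss^T}{s^TBs}+\frac{Hyy^TH}{y^THy}\right)$$

and go to Step 1.

**Step 3.** Let $s=x^+-x$ and $y=f(x^+)-f(x)$. If $s^Ty<\|s\|_B^2/(10\kappa)$, set

$$H:=H+\frac{ss^T}{s^TBs}$$

and go to Step 1.

**Step 4.** Set $x:=x^+$ and go to Step 1.

The initialization uses $n+2$ values of $f$, and each later pass uses two. If the algorithm stops, then $x=x^*$.

## 3. Global Convergence

In this section $f\in\mathcal F(W,\kappa)$. We first bound the total number of updates. Put $\Lambda=e\kappa^{2n}$.

**Lemma 3.1.** *All matrices $H$ in Algorithm 1 are positive definite, and the eigenvalues of $4\kappa WH$ lie in $[\Lambda^{-1},\Lambda]$. The matrix is updated at most $8n\ln\kappa$ times.*

*Proof.* We use the potential of Byrd and Nocedal [2] in the form

$$\psi(H)=\mathrm{tr}(4\kappa WH)-\ln\det(4\kappa WH)-n=\sum_i(t_i-1-\ln t_i)\ge0,$$

where the $t_i$ are the eigenvalues of $4\kappa WH$.

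Let $Y$ have columns $y_i/\sqrt{s_i^Ty_i}$. Then $Y^TZ$ is triangular with unit diagonal. Thus $Z$ is nonsingular and

$$\det(Y^TW^{-1}Y)\det(Z^TWZ)=1.$$

By (1.2), the diagonal entries of $Z^TWZ$ are at most $1$, and those of $Y^TW^{-1}Y$ are at most $\kappa^2$. Hadamard's inequality gives $\det(Z^TWZ)\ge\kappa^{-2n}$. Hence $\psi\le2n\ln\kappa$ initially.

Consider an update in Step 2. Put $a=s/\|s\|_B$ and $b=Hy/\|y\|_H$, so that $\|a\|_B=\|b\|_B=1$. Then

$$\frac12<\frac{b^Ty}{\|s\|_B}\le\kappa\|a\|_W\|b\|_W .$$

The trace term therefore falls by $\kappa(\|a\|_W^2+\|b\|_W^2)>1$. The new matrix is $H^{1/2}(I-A)H^{1/2}$ with $A\succeq0$ and $\mathrm{tr}A=1/2$. It is positive definite, and its determinant is at least $\frac12\det H$. So $\psi$ falls by more than $1-\ln2>1/4$.

In Step 3 the determinant doubles, while the trace term grows by

$$4\kappa\|s\|_W^2/\|s\|_B^2\le4\kappa s^Ty/\|s\|_B^2<2/5.$$

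So $\psi$ falls by more than $\ln2-2/5>1/4$.

This bounds the number of updates. Finally, $t_i-1-\ln t_i\le2n\ln\kappa$ implies $\Lambda^{-1}\le t_i\le\Lambda$. □

**Theorem 3.1.** *Let $f\in\mathcal F(W,\kappa)$. After $C\kappa(n\ln\kappa+\ell)$ evaluations, the current point of Algorithm 1 and all later ones satisfy* (1.3).

The proof uses two more lemmas. The first is a strongly monotone form of the fact that extragradient steps do not increase the residual [3]. What matters here is that it uses only the two tested inequalities.

**Lemma 3.2.** *Let $\bar x$ and $x^+$ be as in Step 1, and let $0<\sigma\le1$. Suppose that*

$$\|f(x^+)-f(\bar x)\|_{B^{-1}}\le\tfrac12\|x^+-\bar x\|_B,\qquad (x^+-x)^T(f(x^+)-f(x))\ge\sigma\|x^+-x\|_B^2 .$$

*Then $\theta_B(x^+)\le\theta_B(x)/(1+\sigma)$.*

*Proof.* After a linear change of variables, $B=I$. Put

$$a=x-\bar x,\qquad u=x-x^+,\qquad w=f(x^+)-f(\bar x)+u.$$

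Then $a-f(x)\in N_X(\bar x)$ and $w-f(x^+)\in N_X(x^+)$. Testing these inclusions at $x^+$ and $x$ respectively, and using the second hypothesis, we get

$$f(x)^T(a-u)\ge a^T(a-u),\qquad f(x)^Tu\ge f(x^+)^Tu+\sigma\|u\|^2\ge w^Tu+\sigma\|u\|^2 .$$

Consequently,

$$\theta_I(x)=2f(x)^Ta-\|a\|^2\ge\|w\|^2-\|w-u\|^2+\|a-u\|^2+2\sigma\|u\|^2 .$$

The first hypothesis says that $\|a-u\|\ge2\|w-u\|$. The right side is thus at least

$$\|w\|^2+3\|w-u\|^2+2\sigma\|u\|^2\ge(1+\sigma)\|w\|^2.$$

Now apply (2.1) at $x^+$. □

**Lemma 3.3.** *Suppose that $\Gamma^{-1}W\preceq B\preceq\Gamma W$ with $\Gamma\ge\kappa$. For $x\in X$ and $\bar x=\Pi_B(x,f(x))$,*

$$\|x-x^*\|_W^2\le\Gamma^{13}\theta_B(x),\qquad\theta_B(\bar x)\le\Gamma^{13}\|x-x^*\|_W^2 .$$

*Proof.* Again take $B=I$. Then $f$ is strongly monotone with modulus $\Gamma^{-1}$ and Lipschitz continuous with constant $\Gamma^2$. The vector $w=f(\bar x)-f(x)+x-\bar x$ belongs to $f(\bar x)+N_X(\bar x)$, and $\|w\|\le\Gamma^3\|x-\bar x\|$.

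Strong monotonicity gives $\|\bar x-x^*\|\le\Gamma\|w\|$, so $\|x-x^*\|\le\Gamma^5\|x-\bar x\|$. Since the projection is nonexpansive and $x^*=\Pi_I(x^*,f(x^*))$, we also have

$$\|x-\bar x\|\le(2+\Gamma^2)\|x-x^*\|\le\Gamma^3\|x-x^*\|.$$

Both claims now follow from (2.1). □

*Proof of Theorem 3.1.* By Lemma 3.1, Lemma 3.3 applies throughout with $\Gamma=4\kappa\Lambda$. By (2.2), an update at most doubles $\theta_B(x)$. By Lemma 3.2, Step 4 divides it by at least $1+1/(10\kappa)$. After $j$ executions of Step 4, therefore,

$$\|x-x^*\|_W^2\le\Gamma^{26}\,2^{8n\ln\kappa}\Big(1+\frac1{10\kappa}\Big)^{-j}\|x_0-x^*\|_W^2 .$$

Since $\ln\Gamma\le Cn\ln\kappa$, and all but $8n\ln\kappa$ passes reach Step 4, the theorem follows. □

**Remark 3.1.** Knowledge of $\kappa$ is not essential. Run the algorithm with $\hat\kappa=2,4,8,\dots$, and restart whenever the number of updates exceeds $8n\ln\hat\kappa$. By Lemma 3.1, $\hat\kappa<2\kappa$ always. An update changes $H$ by a factor of at most two, so Lemma 3.3 holds in every run with $\Gamma=\kappa^{Cn}$. Within $C\hat\kappa(n\ln\kappa+\ell)$ evaluations, each run therefore ends or produces a point satisfying (1.3). Summing over $\hat\kappa$, such a point appears within the bound of Theorem 3.1.

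For low accuracy it is cheaper to compute one difference Jacobian and keep it. Since $f$ is only Lipschitz continuous, the difference step must be chosen at random. The argument is a simple case of Dorronsoro's principle [5] that a Lipschitz function is nearly affine at most places and scales. The steps are extremely small, so this is a statement about evaluation counts and not a practical proposal.

**Theorem 3.2.** *There is a randomized method that, for every $W$ and $f\in\mathcal F(W,\kappa)$, attains* (1.3) *with probability at least $2/3$ using $2n+C\kappa^2(\ell+\ln\kappa)$ evaluations.*

*Proof.* Compute $Z$ as in Step 0. Put $U=Z^TWZ$ and $g(\xi)=Z^T(f(x_0+Z\xi)-f(x_0))$. Then $g\in\mathcal F(U,\kappa)$, $g(0)=0$, and $\Lambda^{-1}I\preceq U\preceq\Lambda I$ by Lemma 3.1.

For $0<h\le1$ and $\xi\in[0,1]^n$, let $D_h(\xi)$ be the forward difference Jacobian of $g$ with step $h$, and let

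$$J_h(\xi)=\int_{[0,1]^n}g'(\xi+hu)\,du .$$

The symmetric part of $J_h(\xi)$ lies between $U$ and $\kappa U$. We claim that

$$\sum_{j\ge1}\int_{[0,1]^n}\|D_{2^{-j}}(\xi)-J_{2^{-j}}(\xi)\|_F^2\,d\xi\le A,\tag{3.1}$$

where $A$ depends only on $n$ and $\kappa$.

Multiply $g$ by a fixed smooth cutoff of compact support that equals one on $[0,2]^n$. This does not change the left side of (3.1), and the derivative of the product has $L^2$ norm bounded in terms of $n$ and $\kappa$. Column $l$ of $D_h-J_h$ is obtained from the product by the Fourier multiplier

$$\frac{e^{ih\omega_l}-1}{h}\Big(1-\prod_{r\ne l}\int_0^1e^{ih\omega_rt}dt\Big).$$

Its modulus is at most $\min\{h\|\omega\|_1^2,4/h\}$. The squares of these bounds, summed over $h=2^{-j}$, are at most $C\|\omega\|_1^2$. Plancherel's theorem gives (3.1).

Choose $\xi$ uniformly in $[0,1]^n$ and $j$ uniformly in $\{1,\dots,\lceil12A\Lambda^2\rceil\}$, and put $h=2^{-j}$. By Markov's inequality, $\|D_h(\xi)-J_h(\xi)\|_F\le1/(2\Lambda)$ with probability at least $2/3$. In that event the symmetric part $S$ of $D_h(\xi)$ satisfies $U/2\preceq S\preceq2\kappa U$. Hence $B=4\kappa Z^{-T}SZ^{-1}$ satisfies

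$$2\kappa W\preceq B\preceq8\kappa^2W.$$

Start from $\Pi_B(x_0,f(x_0))$ and repeat Steps 1 and 4 with this fixed $B$. Lemma 3.2 applies with $\sigma=1/(8\kappa^2)$, and Lemma 3.3 with $\Gamma=8\kappa^2$. This gives the stated count. □

Theorems 3.1 and 3.2 together give the upper bound in (1.4).

## 4. The Lower Bound

**Theorem 4.1.** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $n\ge\kappa^{27}$ and $0<\varepsilon\le1/2$,*

$$\mathcal C(n,\kappa,\varepsilon)\ge\frac{c}{\ln^{14}\kappa}\Big(n+\min\{\kappa^2\ell,\ \kappa(n+\ell)\}\Big).$$

*The bound holds already for $X=R^n$ and $x_0=0$.*

Throughout this section the hypotheses of the theorem hold, $\kappa_0$ is sufficiently large, $X=R^n$ and $x_0=0$. We choose $f$ at random. In estimating probabilities we may fix the random numbers of the method, and we regard its output as one further query.

The term $n$ comes from affine problems. The use of Wishart matrices and their Schur complements is taken from [1].

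**Lemma 4.1.** $\mathcal C(n,\kappa,\varepsilon)\ge n/20-2$.

*Proof.* Let $W=AA^T$, where $A$ is an $n\times n$ standard Gaussian matrix. Let $f(x)=Wx-b$ with a fixed unit vector $b$. Then $f\in\mathcal F(W,1)$, and $\|x^*\|_W^2=b^TW^{-1}b$ has the law of $1/\chi_1^2$. We may assume that the method multiplies $W$ by $t$ adaptively chosen orthonormal vectors whose span contains the output, where $t$ is the number of evaluations plus one.

After $j$ products, partition $W$ and $b$ according to the span of these vectors and its orthogonal complement. Put

$$\alpha_j=b_1^TW_{11}^{-1}b_1,\qquad r_j=b_2-W_{21}W_{11}^{-1}b_1,\qquad S_j=W_{22}-W_{21}W_{11}^{-1}W_{12}.$$

Suppose that, given the past, $S_j$ is a square Wishart matrix of order $d=n-j$, as it is for $j=0$. In a basis that begins with the next query, Bartlett's decomposition reads

$$S_j=\begin{pmatrix}a^2&ag^T\\ ag&gg^T+S_{j+1}\end{pmatrix}.$$

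Here $a^2\sim\chi_d^2$, $g\sim N(0,I_{d-1})$, and $S_{j+1}$ is square Wishart of order $d-1$, all independent. The query reveals only $a$ and $g$, so the supposition holds by induction.

Write $r_j=(r',r'')$ with $r'$ scalar. Then $\alpha_{j+1}=\alpha_j+(r'/a)^2$ and $r_{j+1}=r''-r'g/a$. Since $\mathbb E\,a^{-2}=1/(d-2)$, induction gives

$$\mathbb E\|r_j\|^2\le\frac{n-1}{n-1-j},\qquad\mathbb E\,\alpha_j\le\frac{j}{n-1-j}\qquad(j\le n-2).$$

Every $x$ in the span of the $t$ queries has $\|x-x^*\|_W^2\ge\|x^*\|_W^2-\alpha_t$. So (1.3) requires $\alpha_t\ge\frac34\|x^*\|_W^2$. If $t\le(n-1)/20$, the probability of this is at most

$$\Pr(\chi_1^2>4)+\Pr(\alpha_t\ge3/16)\le0.05+16/57<2/3.\qquad\square$$

For the other term we build a block that takes $N$ evaluations to cross. It is well conditioned in a metric whose inverse differs from $I$ by a matrix of trace only about $N/\kappa$. We then nest randomly oriented copies of the block at smaller and smaller scales. One metric serves all copies as long as their traces add up to at most $n$, which allows a total delay of about $\kappa n$.

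Put $\lambda=\kappa/\ln^6\kappa$, and let $m\in[1,\lambda]$ be a parameter. Let $N=2^{k-1}$ be the largest power of two not exceeding $m\lambda/(4\ln\kappa)$. Then

$$\frac{m\lambda}{8\ln\kappa}\le N\le\kappa^2,\qquad k\le4\ln\kappa,\qquad kN\le m\lambda.\tag{4.1}$$

For $u\in R^N$ put $u_0=0$ and $\Delta_ju=u_j-u_{j-1}$. Let $u^{[t]}$ be $u$ with all entries after the $t$-th replaced by zero. The dyadic subintervals $J$ of $\{1,\dots,N\}$ form $k$ levels. Put $\Delta_Ju=\sum_{j\in J}\Delta_ju$, and let $\mu_{ij}$ be the number of dyadic intervals containing both $i$ and $j$. In particular, $\mu_{ii}=k$. Define a symmetric positive definite matrix $E$ and a matrix $L$ by

$$\|u\|_E^2=\sum_J(\Delta_Ju)^2,\qquad v^TLu=\sum_{i\le j}\mu_{ij}\,\Delta_iv\,\Delta_ju ,$$

and put $G=(\lambda E)^{-1}$.

**Lemma 4.2.** *For all $u,v\in R^N$ and $0\le t\le N$:*

(1) $u^TLu\ge\frac12\|u\|_E^2$ *and* $|v^TLu|\le2k\|u\|_E\|v\|_E$;

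(2) $\|u\|_E^2\le4k\|u\|^2$ *and* $\|u^{[t]}\|_E^2\le2k^2\|u\|_E^2$;

(3) $\mathrm{tr}\,G\le m$ *and* $E\preceq8k(I+G)^{-1}$.

*Proof.* (1) We have $u^TLu=\frac12\sum_J\big((\Delta_Ju)^2+\sum_{j\in J}(\Delta_ju)^2\big)$, which gives the first claim. Next, group the pairs $i<j$ by the smallest dyadic interval containing them. This gives

$$v^TLu=k\sum_j\Delta_jv\,\Delta_ju+\sum_{|J|>1}\mu_J\,\Delta_{J^-}v\,\Delta_{J^+}u,$$

where $J^-,J^+$ are the halves of $J$ and $0\le\mu_J\le k$. Apply the Cauchy–Schwarz inequality to both sums.

(2) Each level contributes at most $4\|u\|^2$ to $\|u\|_E^2$. Since $\{1,\dots,j\}$ is a disjoint union of at most $k$ dyadic intervals,

$$u_j^2\le k\|u\|_E^2.\tag{4.2}$$

For $J=\{a+1,\dots,b\}$, the number $\Delta_Ju^{[t]}$ equals $\Delta_Ju$ if $b\le t$, zero if $a>t$, and $-u_a$ otherwise. The last case occurs at most once on each level. Thus $\|u^{[t]}\|_E^2\le(1+k^2)\|u\|_E^2$.

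(3) By (4.2), the diagonal entries of $E^{-1}$ are at most $k$, so $\mathrm{tr}\,G\le kN/\lambda\le m$. For every $v$,

$$\|u\|_E^2\le8k\|u-v\|^2+2\|v\|_E^2\le8k\big(\|u-v\|^2+\lambda\|v\|_E^2\big).$$

The minimum of the last bracket over $v$ is $u^T(I+G)^{-1}u$. □

We now define the block. Put

$$\rho=\kappa^{-3},\qquad\delta=\kappa^{-8},\qquad M=81k^3\sqrt N,\qquad\beta(t)=\min\{1,(2-2t)_+\}.$$

Let $\tau$ be the continuous function equal to $0$ on $(-\infty,\rho]$, equal to $1$ on $[1-\rho,\infty)$, and affine in between. It acts on vectors componentwise and has Lipschitz constant at most $1+4\rho$. Let $\pi$ be the projection of $R^n$ onto the ball of radius $2\sqrt N$ about $0$, and let $\mathbf 1\in R^N$ be the vector of ones.

For an $n\times N$ matrix $V$ and $x\in R^n$, put $z=V^Tx$, $\tilde z=V^T\pi(x)$ and

$$d_i=\delta\,\beta\Big(\rho^{-1}\min\Big\{\max_{j\ge i}|\tilde z_j|,\ \|\tilde z-\mathbf 1\|_\infty\Big\}\Big).$$

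For $i=N,N-1,\dots,1$, define successively

$$\begin{aligned}
a_i&=k\,\Delta_i(z-\mathbf 1)+\sum_{j>i}\mu_{ij}\xi_j,\\
Q_i&=\mathrm{sign}(a_i)\min\{(|a_i|-d_i)_+,\,M\},\\
\xi_i&=\frac1k\Big(Q_i-\sum_{j>i}\mu_{ij}\xi_j\Big).
\end{aligned}\tag{4.3}$$

Let $u$ be the vector with $\Delta_iu=\xi_i$, and let $q=Lu$. Finally, set

$$\Phi_V(x)=\beta(\kappa^{-4}\|x\|)\,V\big(\lambda q-\tau(\tilde z)\big).$$

This mapping is Lipschitz continuous. Without the thresholds $d_i$ and the cap $M$, we would have $q=L(z-\mathbf 1)$. The thresholds hide the columns of $V$ that have not yet been reached. The cap makes $q$ bounded, so that it can be cut off without losing monotonicity.

Write $V^{[t]}$ for $V$ with all columns after the $t$-th replaced by zero, and put $W_V=(I+VGV^T)^{-1}$.

**Lemma 4.3.** *Let $V$ have orthonormal columns.*

(1) *$\Phi_V(x)=0$ if $\|x\|\ge\kappa^4$, and $\Phi_V(x)=-V\mathbf 1$ if $\|x-V\mathbf 1\|\le\kappa^{-9}$.*

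(2) *If $1\le t\le N$ and $|z_j|\le\kappa^{-9}$ for all $j\ge t$, then $\Phi_V(x)=\Phi_{V^{[t]}}(x)$.*

(3) *For almost every $x$, the matrix $D=I+\Phi_V'(x)$ satisfies, for all $s,s'\in R^n$,*

$$s^TDs\ge\frac{\|s\|_{W_V}^2}{16k^2},\qquad|s'^TDs|\le4\|s\|\|s'\|+8k^2\lambda\|V^Ts\|_E\|V^Ts'\|_E .$$

*Proof.* (1) The first claim is clear. In the second case $\tilde z=z$, $\tau(\tilde z)=\mathbf 1$, all $d_i=\delta$, and $k|\Delta_i(z-\mathbf 1)|\le2k\kappa^{-9}\le\delta$. Backward induction in (4.3) gives $Q_i=\xi_i=0$ for all $i$.

(2) The definition of $L$ and (4.3) show that

$$v^Tq=\sum_iQ_i\,\Delta_iv,\qquad\text{so that}\qquad q_i=Q_i-Q_{i+1},\quad Q_{N+1}=0.\tag{4.4}$$

Replacing $V$ by $V^{[t]}$ replaces $z,\tilde z$ by $z^{[t]},\tilde z^{[t]}$. The entries removed have modulus at most $\rho/2$, and $\|\tilde z-\mathbf 1\|_\infty>\rho$ both before and after. Hence $d$ and $\tau(\tilde z)$ are unchanged.

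For $i>t$ we have, in both cases, $d_i=\delta\ge k|\Delta_i(z-\mathbf 1)|$. So $Q_i=\xi_i=0$ for these $i$. For $i\le t$ the two recursions have the same input. Thus $\lambda q-\tau(\tilde z)$ is unchanged, and by (4.4) it vanishes after its $t$-th entry.

(3) Put $e_i=a_i-Q_i=k\,\Delta_i(z-\mathbf 1-u)$. The middle formula in (4.3) gives three facts:

- $e_iQ_i\ge0$;
- $|e_i|\le d_i$ if $|Q_i|<M$;
- $e_i=d_i\,\mathrm{sign}\,Q_i$ if $0<|Q_i|<M$.

Take $v$ in (4.4) to be first $z-\mathbf 1-u$, and then the indicator of $\{i,\dots,N\}$, whose $E$-norm is $\sqrt k$. We obtain

$$(z-\mathbf 1-u)^Tq=\frac1k\sum_iQ_ie_i\ge0,\qquad|Q_i|\le2k^{3/2}\|u\|_E .\tag{4.5}$$

By Lemma 4.2(1), the first relation implies $\|u\|_E\le4k\|z-\mathbf 1\|_E$. Hence $|Q_i|\le16k^3\|z-\mathbf 1\|$. In particular,

$$\|x\|\le4\sqrt N\ \Longrightarrow\ |Q_i|<M\ \text{ for all }i.\tag{4.6}$$

The gradient of a Lipschitz function vanishes almost everywhere on any given level set. We may therefore assume that $\|x\|\notin\{0,4\sqrt N\}$, that all the functions of $x$ defined above are differentiable at $x$, that $\nabla Q_i=0$ if $Q_i\in\{0,\pm M\}$, and that $\nabla e_i=0$ if $e_i=0$. Let $\|s\|=1$, and let a dot denote the derivative along $s$. Thus $\dot z=V^Ts$.

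For each $i$, either $\dot Q_i=0$ or $|\dot e_i|=|\dot d_i|\le2\delta/\rho=2\kappa^{-5}$. The linear relation (4.4) also holds for derivatives. As in (4.5), it gives

$$|(\dot z-\dot u)^T\dot q|=\frac1k\Big|\sum_i\dot Q_i\dot e_i\Big|\le4N\sqrt k\,\kappa^{-5}\|\dot u\|_E\le\kappa^{-2}\|\dot u\|_E .$$

Since $\dot q=L\dot u$, it follows that

$$\tfrac12\|\dot u\|_E^2-\kappa^{-2}\|\dot u\|_E\le\dot z^T\dot q\le2k\|\dot z\|_E\|\dot u\|_E.$$

Therefore

$$\dot z^T\dot q\ge\tfrac14\|\dot u\|_E^2-\kappa^{-4},\qquad\|\dot u\|_E\le4k\|\dot z\|_E+2\kappa^{-2}.\tag{4.7}$$

Write $\eta=\beta(\kappa^{-4}\|x\|)\in[0,1]$, and let $\dot\tau$ be the derivative of $\tau(\tilde z)$. Then $\|\dot\tau\|\le1+4\rho$ and

$$Ds=s+\eta V(\lambda\dot q-\dot\tau)+r,\qquad\|r\|\le2\kappa^{-4}\sqrt N(2\lambda M+1)\le\tfrac18,\tag{4.8}$$

where $r$ comes from differentiating $\eta$. By Lemma 4.2 and (4.7),

$$\lambda|s'^TV\dot q|\le8k^2\lambda\|V^Ts'\|_E\|\dot z\|_E+8k^{3/2}\lambda\kappa^{-2}\|s'\| .$$

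The last coefficient is at most one. Together with (4.8), this proves the upper estimate.

For the lower estimate, suppose first that $\|x\|>4\sqrt N$. There $\pi$ has local Lipschitz constant below $1/2$, so $\|\dot\tau\|\le1/2+2\rho$. By (4.7) and (4.8),

$$s^TDs\ge\tfrac12-2\rho-\lambda\kappa^{-4}-\tfrac18\ge\tfrac14 .$$

This suffices, because $W_V\preceq I$.

Suppose now that $\|x\|<4\sqrt N$, so that $\eta=1$ and $r=0$. Since $d_1\le\dots\le d_N$, there is $t\in\{0,\dots,N\}$ such that $d_i=0$ exactly for $i\le t$.

For $i\le t$, (4.6) gives $e_i=0$, and hence $\dot e_i=0$. Thus $\dot u^{[t]}=\dot z^{[t]}$. Call this vector $v$. For $i>t$, the inequality $d_i>0$ forces $\tilde z_i\notin[\rho,1-\rho]$, so $\dot\tau_i=0$. Therefore

$$\dot z^T\dot\tau=v^T\dot\tau\le(1+4\rho)\|v\|\le\tfrac12+\tfrac12\|v\|^2+4\rho .$$

Also $\|s-Vv\|^2=1-\|v\|^2$. Using (4.7), (4.8) and Lemma 4.2(2), we obtain

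$$\begin{aligned}
s^TDs&\ge\tfrac12\|s-Vv\|^2+\tfrac\lambda4\|\dot u\|_E^2-5\kappa^{-3}\\
&\ge\frac{1}{8k^2}\big(\|s-Vv\|^2+\lambda\|v\|_E^2\big)-5\kappa^{-3}.
\end{aligned}$$

The minimum of the last bracket over all $v\in R^N$ is $\|s\|_{W_V}^2$, which is at least $1/(1+m)$. Since $5\kappa^{-3}\le1/(16k^2(1+m))$, the lower estimate follows. □

Next we show that many blocks can share one metric. Let $V_1,\dots,V_K$ be independent and uniformly distributed $n\times N$ matrices with orthonormal columns.

We use the following estimate. If $v$ is uniform on the unit sphere of $R^d$ and $0\preceq A\preceq bI$, then

$$\mathbb E\exp\Big(\frac{d\,v^TAv}{4b}\Big)\le\exp\Big(\frac{\mathrm{tr}A}{2b}\Big).\tag{4.9}$$

To see this, write a standard Gaussian vector as $g=\|g\|v$. Jensen's inequality bounds the left side by

$$\mathbb E\exp(g^TAg/(4b))=\det(I-A/(2b))^{-1/2},$$

and $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$.

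**Lemma 4.4.** *Suppose that $m=1$ or $Km\le n$. With probability at least $0.99$ there is a symmetric positive definite $\bar W$ such that, for all $p$,*

$$(65m)^{-1}I\preceq\bar W\preceq W_{V_p},\qquad V_p^T\bar W^{-1}V_p\preceq13(I+G).\tag{4.10}$$

*Proof.* If $m=1$, then $G\preceq I$, and we take $\bar W=I/2$. Otherwise put

$$A=\sum_pV_pGV_p^T,\qquad\bar W=(I+A)^{-1}.$$

Clearly $\bar W\preceq W_{V_p}$. Recall that the unit sphere of $R^d$ has a $\frac12$-net of at most $5^d$ points. The norm of a positive semidefinite matrix is at most four times the maximum of its quadratic form on such a net.

For a fixed unit vector $s$, the variable $s^TV_pGV_p^Ts$ has the law of $v^T\mathrm{diag}(G,0)v$ with $v$ uniform on the sphere of $R^n$. By independence and (4.9) with $b=m$,

$$\Pr(s^TAs\ge16m)\le e^{K/2-4n}.$$

Since $K\le n$, the net gives $A\preceq64mI$ except with probability $e^{-n}$.

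Now let $A_p=A-V_pGV_p^T$. It is independent of $V_p$ and has trace at most $n$. Condition on a value of $A_p$ with $A_p\preceq64mI$. For each unit vector $\xi\in R^N$, (4.9) gives

$$\Pr(\xi^TV_p^TA_pV_p\xi\ge3)\le e^{-n/(256m)}.$$

Hence, except with total probability at most $e^{-n}+n5^Ne^{-n/(256m)}<0.01$, we have both $A\preceq64mI$ and $V_p^TA_pV_p\preceq12I$ for all $p$. These inequalities imply (4.10). □

We now nest the blocks. Repeating a hard instance at smaller scales is a classical device [15]. Put

$$r_p=\kappa^{-13(p-1)},\qquad o_1=0,\qquad o_{p+1}=o_p+r_pV_p\mathbf 1,$$

and define

$$f(x)=x+\sum_{p=1}^Kr_p\,\Phi_{V_p}\Big(\frac{x-o_p}{r_p}\Big).\tag{4.11}$$

Let $\mathcal B_p$ be the closed ball with centre $o_p$ and radius $\kappa^4r_p$. Then $\mathcal B_1\supset\dots\supset\mathcal B_{K+1}$. By Lemma 4.3(1), the $p$-th summand vanishes outside $\mathcal B_p$ and equals $o_p-o_{p+1}$ on $\mathcal B_{p+1}$. In particular, $f(x)=x-o_{K+1}$ on $\mathcal B_{K+1}$.

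**Lemma 4.5.** *If* (4.10) *holds, then $f\in\mathcal F(W,\kappa)$ with $W=\bar W/(16k^2)$. If in addition $\varepsilon\le\kappa^{-14K}$, every point satisfying* (1.3) *lies in $\mathcal B_{K+1}$.*

*Proof.* At almost every point, $f'$ is either $I$ or a matrix $D$ as in Lemma 4.3(3) for a single $V_p$. Hence $s^Tf's\ge\|s\|_W^2$.

The last inequality in (4.10) is equivalent to $V_p(I+G)^{-1}V_p^T\preceq13\bar W$. By Lemma 4.2(3), it gives $\|V_p^Ts\|_E^2\le104k\|s\|_{\bar W}^2$. Also $\|s\|^2\le65m\|s\|_{\bar W}^2$. Therefore

$$|s'^Tf's|\le16k^2(260m+832k^3\lambda)\|s\|_W\|s'\|_W\le\kappa\|s\|_W\|s'\|_W ,$$

since $m\le\lambda=\kappa/\ln^6\kappa$ and $k\le4\ln\kappa$. These bounds pass to mollifications of $f$. Integrating along segments and taking limits gives (1.2).

The solution is $x^*=o_{K+1}\in\mathcal B_1$, and the ratio of the extreme eigenvalues of $W$ is at most $65m\le\kappa^2$. Thus (1.3) implies $\|\hat x-x^*\|\le\kappa^5\varepsilon\le\kappa^{4-13K}$, which is the radius of $\mathcal B_{K+1}$. □

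Let $t_p$ be the index of the first query in $\mathcal B_p$, with $t_p=\infty$ if there is none. To make the sequence of queries infinite, repeat the output forever. The next lemma uses the random rotation argument of [4, 19].

**Lemma 4.6.** *For every $p\le K$, $\Pr(t_{p+1}<t_p+N)\le0.01$.*

*Proof.* The ball $\mathcal B_p$ and the values of $f$ outside it depend only on $V_1,\dots,V_{p-1}$. Condition on these matrices. They determine $t_p$ and all queries up to and including that one. We may assume $t_p<\infty$.

Consider a modified run. For $t=1,\dots,N$, answer query number $t_p+t-1$ by (4.11) with the summands after the $p$-th deleted and $\Phi_{V_p}$ replaced by $\Phi_{V_p^{[t]}}$. Write this query as $o_p+r_p\zeta_t$, and let $v_1,\dots,v_N$ be the columns of $V_p$.

The vector $\zeta_t$ depends only on $v_1,\dots,v_{t-1}$. Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. Applying (4.9) to a matrix of rank one, we find

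$$\Pr\big(\|\zeta_t\|\le\kappa^4\ \text{and}\ |v_j^T\zeta_t|>\kappa^{-9}\big)\le\exp\Big(\frac12-\frac{n}{8\kappa^{26}}\Big).$$

There are at most $\kappa^4$ pairs $t\le j$, and $n\ge\kappa^{27}$. So with probability at least $0.99$ none of these events occurs.

In that case each of the $N$ queries either lies outside $\mathcal B_p$ or satisfies the hypothesis of Lemma 4.3(2). None lies in $\mathcal B_{p+1}$, where $v_N^T\zeta_t\ge1-\kappa^{-9}$. All modified answers are therefore true values of $f$. By induction on $t$, the modified run is the true run, and $t_{p+1}\ge t_p+N$. □

*Proof of Theorem 4.1.* If $\ell<14\ln\kappa$, then $\kappa^2\ell\le n$, and Lemma 4.1 suffices. Otherwise take

$$K=\Big\lfloor\frac{\ell}{14\ln\kappa}\Big\rfloor\ge\frac{\ell}{28\ln\kappa},\qquad m=\max\{1,\min\{\lambda,n/K\}\}.$$

Then Lemmas 4.4 and 4.5 apply.

Suppose that a method with fewer than $KN/2$ evaluations succeeds with probability at least $2/3$ on every admissible problem. On the random mapping (4.11) it then has $t_{K+1}<1+KN/2$ with probability at least $0.66$. This event requires $t_{p+1}<t_p+N$ for more than half of the indices $p$. By Lemma 4.6 and Markov's inequality, that has probability at most $0.02$, a contradiction.

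Hence $\mathcal C(n,\kappa,\varepsilon)\ge KN/2$. Moreover,

$$Km=\max\{K,\min\{\lambda K,n\}\}\ge\tfrac12\min\{\lambda K,n+K\}.$$

By (4.1),

$$\mathcal C(n,\kappa,\varepsilon)\ge\frac{\lambda}{32\ln\kappa}\min\{\lambda K,\ n+K\}\ge\frac{c}{\ln^{14}\kappa}\min\{\kappa^2\ell,\ \kappa(n+\ell)\}.$$

Together with Lemma 4.1, this proves the theorem. □

When $\ell\ge n/\kappa$, we have $\kappa(n+\ell)\le2\kappa^2\ell$. Theorems 3.1 and 4.1 thus give the following.

**Corollary 4.1.** *Let $\kappa\ge\kappa_0$, $n\ge\kappa^{27}$ and $\ell\ge n/\kappa$. Then Algorithm 1 is optimal, up to a factor $C\ln^{15}\kappa$, among all deterministic and randomized methods that use only values of $f$.*

We have not tried to minimize the exponents $14$ and $27$. Two cases are left open: the exact complexity when $n<\kappa^{27}$, and whether a deterministic method can match Theorem 3.2 when $\ell<n/\kappa$.
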